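\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Open Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\begin{center}
{\Large\bf Which sets are supports of quasi-copulas?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

\noindent
We characterize the supports of bivariate quasi-copulas among all closed subsets of the unit square, by inequalities computed along horizontal and vertical lines. We then show that in dimension $n\ge5$ no algorithm recognizes supports, even among the self-affine sets generated by finitely many boxes of a rational grid: it is undecidable whether such a set is, or contains, the support of an $n$-quasi-copula. In contrast, a linear program decides whether it contains the support of a copula (for every $n$) or of a quasi-copula (for $n=2$). For $n\ge4$ it is also undecidable whether a rational quasi-transformation matrix has an invariant quasi-copula.

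\section{Introduction}

When the dependence between random variables is only partly known, one is led to pointwise infima and suprema of families of copulas. These bounds are quasi-copulas, a class introduced in \cite{Alsina93} and described in \cite{Cuculescu2001,Genest99} as that of the $1$-Lipschitz aggregation functions with neutral element $1$ (see \cite{Arias2020} for a survey). A quasi-copula may give negative mass to a box, and it need not induce a signed measure \cite{FerRodUb2011}.

Fern\'andez-S\'anchez, Quesada-Molina and \'Ubeda-Flores \cite{FQU} defined the support of an arbitrary quasi-copula. Extending results for copulas \cite{Fredricks2005,Trutschnig2012}, they iterated quasi-transformation matrices to obtain proper $n$-quasi-copulas with self-similar supports of every dimension in $]1,n[$. Their examples raise the question of which sets, and in particular which of the self-affine sets arising in that construction, can be supports.

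For bivariate copulas, the basic result is Strassen's theorem \cite{Strassen65} (see also \cite[Proposition 6]{CoteWang}). A closed set contains the support of a copula if, and only if, $|A|+|B|\ge1$ whenever it is covered by $(A\times[0,1])\cup([0,1]\times B)$, with $A,B$ Borel and $|\cdot|$ the Lebesgue measure. For quasi-copulas, the closest results that we know are discrete. Discrete quasi-copulas correspond to convex combinations of alternating sign matrices \cite{Aguilo2008}, and Borsik, Frank, Madarasi and Tak\'acs \cite{BFMT} determined when such a matrix exists under prescribed bounds on its entries. In dimension $3$, Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} \cite[Example 3]{KKMO} showed that the bivariate patchwork construction can fail.

We answer the question in dimension $2$ and prove that it has no algorithmic answer from dimension $5$ on. In the plane, Strassen's condition is replaced by one in which lines are counted with multiplicity (Theorem \ref{runs}), and a duality formula identifies the exact supports (Theorem \ref{exact}). Our main result, Theorem \ref{main}, states that for $n\ge5$ it is undecidable whether a self-affine set built on a rational grid is, or contains, the support of an $n$-quasi-copula. It also states that for $n\ge4$ the existence of an invariant quasi-copula for a rational quasi-transformation matrix is undecidable. Negative mass is responsible for this, since a linear program decides whether such a set contains the support of a copula. Along the way we correct two auxiliary statements of \cite{FQU}.

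The proof is a reduction from Post's correspondence problem. That problem was applied to self-affine sets by Dube \cite{Dube93} and by Jolivet and Kari \cite{JolivetKari}. The idea of detecting equal words through the square of a difference comes from the theory of probabilistic automata (see \cite{Blondel2003} and the history in \cite{Rote2024}). Here two further difficulties have to be overcome: the axioms of a quasi-copula must hold at all points, most of which encode nothing, and the set alone must determine the masses.

Section \ref{prelim} fixes the terminology, and Section \ref{matrices} develops the tools on quasi-transformation matrices. Sections \ref{biv} and \ref{multi} treat the bivariate and the multidimensional cases, respectively. Section \ref{conclus} contains the conclusions.

\section{Preliminaries}\label{prelim}

A function on $[0,1]^n$ is \emph{grounded} if it vanishes whenever one of its arguments does. Its \emph{margins} are obtained by setting some arguments equal to $1$. An \emph{$n$-quasi-copula} is a grounded function $Q$ whose univariate margins are the identity and which is non-decreasing and $1$-Lipschitz in each variable. The \emph{volume} $V_Q(B)$ of a box $B$ is the usual alternating sum of the values of $Q$ at its vertices. If all volumes are nonnegative, $Q$ is a \emph{copula}; otherwise it is \emph{proper}. We write $\Pi$ for the product of the variables, whatever their number.

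The $n$-quasi-copulas form a convex set, compact for the uniform norm, and their margins are quasi-copulas. If a function satisfies the axioms on the vertices of a finite grid, its multilinear interpolation is a quasi-copula, because each partial derivative is a convex combination of difference quotients along edges.

\begin{definition}[\cite{FQU}]
The \emph{support} $\supp(Q)$ is the complement of the union of the relatively open boxes of $[0,1]^n$ all of whose closed sub-boxes have volume zero.
\end{definition}

We say that a closed set $K$ \emph{carries} $Q$ if $\supp(Q)\subseteq K$. By subdivision and continuity, this holds if, and only if, $V_Q(B)=0$ for every box $B$ whose interior misses $K$. Hence the quasi-copulas carried by $K$ form a compact convex set $\mathcal Q(K)$.

An \emph{instance} of Post's problem consists of nonempty binary words $g_{i,1},g_{i,2}$, for $i=0,\ldots,N$, where $N\ge1$. A \emph{solution} is a possibly empty sequence $i_1,\ldots,i_k\in\{1,\ldots,N\}$ such that
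\[
g_{0,1}\,g_{i_1,1}\cdots g_{i_k,1}=g_{0,2}\,g_{i_1,2}\cdots g_{i_k,2}.
\]

\begin{theorem}[\cite{Post46}]\label{post}
No algorithm decides whether an instance has a solution.
\end{theorem}

In \cite{Post46} the first pair is not prescribed. That version reduces to ours by trying each pair in the first position.

\section{Quasi-transformation matrices}\label{matrices}

A \emph{grid} is a division of each of the $n$ coordinate intervals into finitely many, and at least two, intervals, numbered from left to right. A \emph{cell} $d=(d_1,\ldots,d_n)$ is a choice of one such number, or \emph{digit}, in each coordinate. It determines a closed box $R_d$ and a coordinatewise increasing affine map $\omega_d$ of $[0,1]^n$ onto $R_d$. The \emph{boxes of level $k$} are the sets
\[
R_{\bd}=\omega_{d^1}\circ\cdots\circ\omega_{d^k}([0,1]^n),\qquad \bd=(d^1,\ldots,d^k).
\]
Given a nonempty set $D$ of cells, $R_{\bd}$ is a \emph{$D$-box} if all the $d^l$ lie in $D$. The \emph{sponge} $K_D$ is the invariant set of $(\omega_d)_{d\in D}$, i.e., the decreasing intersection over $k$ of the unions of the $D$-boxes of level $k$. It is \emph{rational} if the division points are rational. We have
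\begin{equation}\label{carry}
K_D\text{ carries }Q\iff V_Q(R_{\bd})=0\text{ whenever $R_{\bd}$ is not a $D$-box}.
\end{equation}
Indeed, the interior of such a box misses $K_D$. Conversely, a closed box disjoint from $K_D$ is a limit of boxes that are unions of such boxes.

By a \emph{matrix} we mean a real array $T=(t_d)$ with sum $1$ and at least two digits in each coordinate, in which every \emph{slice} $\{d:d_j=i\}$ has a positive sum $p_{j,i}$. Its grid is the one whose intervals have lengths $p_{j,i}$. The \emph{cells of $T$} are those with \emph{weight} $t_d\ne0$, and $K_T$ is the sponge they generate. Let $r_d(\bu)$ be the point $\omega_d^{-1}(\bu)$ with each coordinate truncated to $[0,1]$, and put, as in \cite{FQU},
\[
T(F)=\sum_d t_d\,F\circ r_d .
\]

\begin{definition}
A matrix $T$ is a \emph{quasi-transformation matrix} if $T(\Pi)$ is a quasi-copula. It is \emph{admissible} if $T(Q)=Q$ for some quasi-copula $Q$.
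\end{definition}

The quasi-transformation matrices form the class $\mathcal T_{\mathcal Q}$ of \cite{FQU}.

\begin{lemma}\label{adm}
For a matrix $T$, the following are equivalent:
\begin{itemize}
\item[(a)] $T$ is admissible;
\item[(b)] some quasi-copula $Q$ satisfies $V_Q(R_{\bd})=t_{d^1}\cdots t_{d^k}$ for all $k$ and $\bd$;
\item[(c)] $T^k(\Pi)$ is a quasi-copula for every $k$.
\end{itemize}
In this case the quasi-copula in (b) is unique, its support is $K_T$, and it is proper if $T$ has a negative entry.
\end{lemma}

\begin{proof}
The function $F\circ r_d$ gives volume $V_F(B)$ to $\omega_d(B)$, and volume zero to boxes whose interior misses $R_d$. So, for any quasi-copula $F$, the function $T^k(F)$ is grounded and has the volumes in (b) up to level $k$. Thus (a) implies (b).

These volumes determine a grounded function at the vertices of the boxes of level $k$, which gives uniqueness. Since $T^k(\Pi)$ is multilinear on each of those boxes, (b) implies (c). Under (c), the sequence $T^k(\Pi)$ is equicontinuous and eventually constant at each point of a dense set. It therefore converges uniformly to a quasi-copula fixed by $T$.

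The support lies in $K_T$ by \eqref{carry}, and every point of $K_T$ belongs to arbitrarily small boxes of nonzero volume. The last assertion is clear.
\end{proof}

The slice $\{d_j=i\}$ acts on functions of the variables other than $u_j$ by
\[
S_{j,i}F=\sum_{d:\,d_j=i}\frac{t_d}{p_{j,i}}\,F\circ r_d,
\]
where the $j$th coordinate of $r_d$ is dropped. We call $F$ \emph{normalized} if it is grounded, $F(1,\ldots,1)=1$, and $0\le F\le1$. The first two properties are preserved by every $S_{j,i}$.

\begin{lemma}\label{slices}
$T^k(\Pi)$ is a quasi-copula if, and only if, $S_{j,i_1}\cdots S_{j,i_k}\Pi$ is normalized for all $j,i_1,\ldots,i_k$.
\end{lemma}

\begin{proof}
The function $T^k(\Pi)$ is grounded, continuous and piecewise multilinear. By the chain rule, its $j$th partial derivative is $S_{j,i_1}\cdots S_{j,i_k}\Pi$ when $u_j$ is interior to the interval of level $k$ with digits $i_1,\ldots,i_k$. This derivative equals $1$ when the other variables equal $1$. So the axioms hold exactly when all these derivatives lie in $[0,1]$.
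\end{proof}

For two cells of a slice in the direction $j$, write $d\prec e$ if $d_l<e_l$ for all $l\ne j$.

\begin{lemma}\label{shield}
Let $S$ be the operator of a slice whose negative cells have total weight $-w$, and let $F$ be normalized.
\begin{itemize}
\item[(a)] If the positive cells $d$ with $d\prec e$ for every negative $e$ have total weight at least $w$, then $SF\ge0$.
\item[(b)] If the positive cells $d$ with $d\succ e$ for every negative $e$ have total weight at least $w$, then $SF\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that $F(r_e(\bu))\ne0$ for some negative $e$. Then all coordinates of $r_e(\bu)$ are positive, so $F(r_d(\bu))=1$ for every $d\prec e$. These terms outweigh the negative ones.

(b) Write $1-SF$ as the weighted sum of the functions $1-F\circ r_d$. We may assume that $F(r_e(\bu))\ne1$ for some negative $e$. Then some coordinate of $r_e(\bu)$ is less than $1$, so $F(r_d(\bu))=0$ for every $d\succ e$, and we conclude as before.
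\end{proof}

Finally, we give a condition under which the sponge determines the masses.

\begin{definition}
A matrix is \emph{rigid} if there are two coordinates $j\ne l$ with the following properties. Each slice in the direction $j$ has either one cell, or three cells with weights $t,-t,t$ in strictly increasing order of their $l$th digits. The same holds with $j$ and $l$ interchanged. Every positive cell is alone in its slice in at least one of these two directions.
\end{definition}

\begin{lemma}\label{rigid}
If $T$ is rigid, every quasi-copula carried by $K_T$ satisfies condition (b) of Lemma \ref{adm}. Hence $K_T$ carries a quasi-copula if, and only if, $T$ is admissible.
\end{lemma}

\begin{proof}
First let $n=2$ and $Q\in\mathcal Q(K_T)$. By \eqref{carry} and the uniform margins, $V_Q(R_d)=t_d$ for each positive cell, and then also for each negative one. Fix a cell $d$ of $T$, write $R_d=[a,a']\times[b,b']$, and note that $a'-a=b'-b=|t_d|$. Put
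\[
Q_d(u,v)=t_d^{-1}\,V_Q\big(\omega_d([0,u]\times[0,v])\big).
\]
The increments of $Q(\cdot,b)$ and $Q(\cdot,b')$ over $[a,a']$ are partial sums of a slice. They are $0$ and $a'-a$ if $t_d>0$, and $a'-a$ and $0$ if $t_d<0$. Both functions are non-decreasing and $1$-Lipschitz, so they are affine on $[a,a']$, with slopes $0$ and $1$ in the corresponding order.

Therefore $Q_d(u,1)=u$, and $\partial_1Q_d$ equals $\partial_1Q$ or $1-\partial_1Q$ at the corresponding point of $R_d$. The same holds in the second variable, so $Q_d$ is a quasi-copula. It belongs to $\mathcal Q(K_T)$ by \eqref{carry}. As $V_Q(\omega_d(R_{\bd}))=t_dV_{Q_d}(R_{\bd})$, condition (b) follows by induction on the level, for all members of $\mathcal Q(K_T)$ at once.

For general $n$, the cells of $T$ have distinct projections on the coordinates $j,l$, and these form a rigid bivariate matrix $T'$. Let $Q'$ be the corresponding margin of $Q$. The $Q'$-volume of a rectangle of level $k$ is the sum of the $Q$-volumes of the boxes of level $k$ above it, and at most one of these boxes is built from cells of $T$. So $K_{T'}$ carries $Q'$, and (b) for $Q'$ gives (b) for $Q$.
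\end{proof}

\section{The bivariate case}\label{biv}

\subsection{Arbitrary closed sets}

If a closed set $K\subseteq[0,1]^2$ carries a quasi-copula, both of its projections equal $[0,1]$, since a strip has volume equal to its width. We assume this of $K$, and denote its vertical and horizontal sections by $K_x$ and $K^y$.

The \emph{pieces} of a grid are the products of its intervals, taken in the form $[a,b[$ except for the last one, which is closed. A \emph{step function} is constant on the pieces of some grid, and a set $E$ is \emph{elementary} if $\one_E$ is a step function. For a step function $f$, let $\langle f,Q\rangle$ be the sum of its values multiplied by the $Q$-volumes of the pieces. For a univariate step function $\varphi$ and a nonempty $A\subseteq[0,1]$, put
\[
\rho(\varphi,A)=\max\{\varphi(s_1)-\varphi(s_2)+\cdots+\varphi(s_{2k+1}):k\ge0,\ s_1<\cdots<s_{2k+1}\text{ in }A\},
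\]
and let
\[
\rho_1(f)=\int_0^1\rho(f(x,\cdot),K_x)\,dx,\qquad \rho_2(f)=\int_0^1\rho(f(\cdot,y),K^y)\,dy .
\]
The integrands depend only on which pieces the section meets, so they are simple Borel functions.

Colour the points of $K\cap E$ red and the remaining points of $K$ blue. Then $\rho_1(\one_E)$ is the mean number of red \emph{runs} on a vertical line, a run being a maximal group of consecutive points of $K$ of one colour. Likewise, $\rho_2(1-\one_E)$ is the mean number of blue runs on a horizontal line.

\begin{theorem}\label{runs}
A closed set $K\subseteq[0,1]^2$ with both projections equal to $[0,1]$ carries a quasi-copula if, and only if,
\begin{equation}\label{konig}
\rho_1(\one_E)+\rho_2(1-\one_E)\ge1\quad\text{for every elementary set }E .
\end{equation}
In that case, for every step function $h$,
\begin{equation}\label{dual}
\max_{Q\in\mathcal Q(K)}\langle h,Q\rangle=\Lambda(h):=\inf\{\rho_1(f)+\rho_2(h-f): f\text{ a step function}\}.
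\end{equation}
\end{theorem}

The finite-dimensional part of the proof is a weighted form of the description by separated segments in \cite[Lemma 3.3 and Proposition 4.1]{BFMT}. We give a direct argument.

\begin{proof}
Summation by parts gives
\begin{equation}\label{abel}
\max\sum_{l=1}^r\varphi_l(s_l-s_{l-1})=\varphi_r+\sum_{l<r}(\varphi_l-\varphi_{l+1})^+,
\end{equation}
where the maximum is over $s_l\in[0,1]$ with $s_0=0$ and $s_r=1$. It is attained with all $s_l\in\{0,1\}$. Hence it equals $\rho(\varphi,A)$ when $\varphi_1,\ldots,\varphi_r$ are the successive values of $\varphi$ on the intervals that meet $A$.

Let $Q\in\mathcal Q(K)$ and $G_y=\partial_1Q(\cdot,y)$. Since $0\le G_y\le1$ and $Q$ is continuous, $y\mapsto G_y$ is weak-$*$ continuous into $L^\infty$. For $b<b'$, let $A$ be the set of $x$ such that $K_x$ misses $]b,b'[$. If $b<c<c'<b'$, the set of $x$ such that $K_x$ misses $[c,c']$ is relatively open and contains $A$, and $Q(\cdot,c')-Q(\cdot,c)$ is locally constant on it. So $G_c=G_{c'}$ a.e.\ on $A$ and, in the limit, $G_b=G_{b'}$ a.e.\ on $A$. Now, if $y_0<\cdots<y_m$ are the division points of a step function $f$,
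\[
\langle f,Q\rangle=\int_0^1\sum_l f(x,y_{l-1})\big(G_{y_l}(x)-G_{y_{l-1}}(x)\big)\,dx .
\]
For almost every $x$, only the intervals that meet $K_x$ contribute. Thus \eqref{abel} gives $\langle f,Q\rangle\le\rho_1(f)$, and similarly $\langle f,Q\rangle\le\rho_2(f)$. This proves \eqref{konig} and the inequality $\langle h,Q\rangle\le\Lambda(h)$.

Conversely, assume \eqref{konig} and take a grid on whose pieces $h$ is constant. Consider the arrays that vanish on the pieces missing $K$. Let $\mathcal P_1$ consist of those in which the partial sums of each column lie between $0$ and the width of the column, and the full sum equals that width. Define $\mathcal P_2$ likewise with rows. These are nonempty compact polytopes of arrays with sum $1$. Let $\sigma_1,\sigma_2$ be their support functions. Applying \eqref{abel} to each column or row, we obtain $\sigma_\nu\ge\rho_\nu$ and
\[
\sigma_\nu(f)=\int_0^1\sigma_\nu(\one_{\{f>s\}})\,ds\qquad(0\le f\le1).
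\]
If $\mathcal P_1$ and $\mathcal P_2$ were disjoint, some $f$ would satisfy $\sigma_1(f)+\sigma_2(-f)<0$. After scaling and adding a constant we may take $0\le f\le1$, and then
\[
1>\sigma_1(f)+\sigma_2(1-f)=\int_0^1\big(\sigma_1(\one_{\{f>s\}})+\sigma_2(\one_{\{f\le s\}})\big)\,ds\ge1,
\]
which is impossible. So the polytopes meet, and by linear programming duality the maximum of $h$ on their intersection is $\min_f(\sigma_1(f)+\sigma_2(h-f))\ge\Lambda(h)$.

Spreading a maximizing array uniformly over the pieces gives a quasi-copula $Q$ with $\langle h,Q\rangle\ge\Lambda(h)$, carried by the closure of the union of the pieces that meet $K$. As the mesh tends to zero, a subsequence converges to a member of $\mathcal Q(K)$ satisfying the same inequality.
\end{proof}

\begin{theorem}\label{exact}
A closed set $K\subseteq[0,1]^2$ is the support of a quasi-copula if, and only if, both of its projections equal $[0,1]$, condition \eqref{konig} holds, and every relatively open subset of $[0,1]^2$ that meets $K$ contains an elementary rectangle $R$ with $\Lambda(\one_R)>0$ or $\Lambda(-\one_R)>0$.
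\end{theorem}

\begin{proof}
If $K=\supp(Q)$, each such open set contains a rectangle of nonzero volume, and Theorem \ref{runs} gives necessity. Conversely, choose such a rectangle $R_m$ in each member of a countable base that meets $K$. By \eqref{dual}, the continuous affine function $Q\mapsto\langle\one_{R_m},Q\rangle$ is not identically zero on $\mathcal Q(K)$, so it is nonzero on a dense open subset. Baire's theorem gives a $Q\in\mathcal Q(K)$ at which none of these functions vanishes. Its support meets every $R_m$, so it is dense in $K$ and hence equals $K$.
\end{proof}

\begin{remark}
The multiplicities in \eqref{konig} matter. Let $T_0$ be the $3\times3$ matrix of \cite{FQU} with $-1/3$ at the centre and $1/3$ at its four neighbours. It is admissible \cite{FerRodUb2011}, so $K_{T_0}$ is a support. The coordinates of any point of $K_{T_0}$ have ternary expansions such that, at each position, at least one of the two digits is $1$. Hence one coordinate lies in the null set of numbers in which that digit has upper frequency at least $1/2$. Thus \emph{every} copula gives mass zero to $K_{T_0}$.
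\end{remark}

\subsection{Self-affine sets}

For sponges, the constructions of \cite{FerRodUb2011,Fredricks2005,Trutschnig2012} yield a finite test, which we record for comparison with the next section.

\begin{theorem}\label{finite}
A sponge $K_D\subseteq[0,1]^2$ carries a quasi-copula if, and only if, some quasi-transformation matrix with the same grid vanishes outside $D$. A sponge $K_D\subseteq[0,1]^n$ carries a copula if, and only if, some nonnegative matrix with the same grid vanishes outside $D$. For rational sponges, both conditions are decided by a linear program.
\end{theorem}

\begin{proof}
For necessity, take $t_d=V_Q(R_d)$. Conversely, let $T$ be as stated, so that $K_T\subseteq K_D$. If $n=2$ and $F$ is normalized, each value of $S_{j,i}F$ is a convex combination of two consecutive partial sums of the slice divided by $p_{j,i}$, so it lies in $[0,1]$. Lemmas \ref{slices} and \ref{adm} then apply. If $T$ is nonnegative, all the $T^k(\Pi)$ are copulas, and so is their limit. The conditions on $T$ are finitely many linear equations and inequalities.
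\end{proof}

\section{The multidimensional case}\label{multi}

\subsection{Can supports be recognized?}

For quasi-copulas, the test of Theorem \ref{finite} fails already when $n=3$.

\begin{example}\label{ex}
Give weight $1/3$ to the cells $(1,1,2)$, $(2,2,1)$, $(2,3,2)$ and $(3,2,3)$, and weight $-1/3$ to $(2,2,2)$. Every $S_{j,i}\Pi$ takes only the values $0$ and $1$ at the vertices of the grid, so this is a quasi-transformation matrix $T$. However, for $S=S_{1,2}$,
\[
S^2\Pi(5/9,4/9)=S\Pi(2/3,1)-S\Pi(2/3,1/3)=-1 .
\]
So $T^2(\Pi)$ is not a quasi-copula, and $T$ is not admissible. Since $T$ is rigid in the last two coordinates, the self-similar set $K_T$ carries no quasi-copula.
\end{example}

\begin{remark}
Theorem 10 in the arXiv version of \cite{FQU} asserts that every $T\in\mathcal T_{\mathcal Q}$ maps quasi-copulas to quasi-copulas. Theorem 11 there asserts that $T$ is admissible when a certain constant $\alpha$ is less than $1$. Example \ref{ex} contradicts the first statement. Appending the cells $(4,4,4)$, $(5,5,5)$, $(6,6,6)$ and using weights $\pm1/6$ gives $\alpha\le5/6$ and contradicts the second. The main result of \cite{FQU} is not affected: the slices of the matrices used for it satisfy both hypotheses of Lemma \ref{shield}, so those matrices are admissible.
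\end{remark}

We now state our main result, in which a sponge is given by its grid and its set of cells.

\begin{theorem}\label{main}
\begin{itemize}
\item[(a)] For each $n\ge5$, no algorithm decides whether a rational sponge in $[0,1]^n$ is the support of an $n$-quasi-copula, and none decides whether it carries one.
\item[(b)] For each $n\ge4$, no algorithm decides whether a rational $n$-dimensional quasi-transformation matrix is admissible.
\end{itemize}
\end{theorem}

It will follow from this construction.

\begin{theorem}\label{reduction}
Let $n\in\{4,5\}$. From any instance of Post's problem one can compute a rational $n$-dimensional quasi-transformation matrix that is admissible if, and only if, the instance has no solution. For $n=5$ the matrix is rigid.
\end{theorem}

We treat both dimensions together. The variables are $x,y_1,y_2,z_1,z_2$, with the convention that for $n=4$ the symbols $z_1$ and $z_2$ denote the same variable. The index $\nu$ takes the values $1$ and $2$.

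The plan is as follows. The digits of $x$ spell out a candidate solution. Certain margins of the derivative in $x$ behave like the first two moments of two independent random variables, located at points that encode the two words. One slice makes their variances slightly negative. Another evaluates the mean square of their difference, which can be negative only if the words coincide.

\subsection{Words and states}

Let $\psi_0(s)=(1+s)/8$ and $\psi_1(s)=(3+s)/8$. For a binary word $g$, let $\psi_g$ be the corresponding composition, so that $\psi_{gh}=\psi_g\circ\psi_h$ and $\psi_\emptyset$ is the identity. The sets $\psi_0([0,1])$, $\psi_1([0,1])$ and $]1/2,1[$ are disjoint. Hence the open intervals $J_g=\psi_g(]1/2,1[)$ are pairwise disjoint, and the set
\[
\Gamma=[0,1]\setminus\bigcup_gJ_g
\]
contains $0$, $1/2$ and $1$ and is mapped into itself by every $\psi_g$.

If $J_g$ has centre $s$ and radius $r$, put $P_g=(s,s^2-r^2)$; thus $P_\emptyset=(3/4,1/2)$. Let $Z_*$ be the set of points of the plane lying in, or vertically above, the convex hull of $\{(s,s^2):s\in\Gamma\}$. Define $Z_g$ in the same way, with $P_g$ as an additional generator. We agree that $g*=*$. If $\psi_g(s)=\alpha+\lambda s$, put
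\[
\widehat\psi_g(a,q)=(\alpha+\lambda a,\ \alpha^2+2\alpha\lambda a+\lambda^2q),
\]
and let $\Phi\big((a,q),(a',q')\big)=q+q'-2aa'$.

\begin{lemma}\label{geom}
Let $g$ be a word, and let each of $h,h'$ be a word or the symbol $*$.
\begin{itemize}
\item[(a)] $\widehat\psi_g(Z_h)\subseteq Z_{gh}$, and $\widehat\psi_g(P_h)=P_{gh}$ if $h$ is a word.
\item[(b)] $a-q\le\min(a,1-a)$ for all $(a,q)\in Z_h$.
\item[(c)] $\Phi\ge0$ on $Z_h\times Z_{h'}$ unless $h$ and $h'$ are the same word, whereas $\Phi(P_g,P_g)<0$.
\item[(d)] $(a,q)\in Z_*$ whenever $0\le a\le1$ and $q\ge a-\frac12\min(a,1-a)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a)--(c) it suffices to consider generators, because the expressions are affine in each argument and monotone in $q$. A generator has the form $(s,s^2-r^2)$ with $0\le s-r\le s+r\le1$. Its image under $\widehat\psi_g$ is $(\psi_g(s),\psi_g(s)^2-\lambda^2r^2)$, which gives (a). Part (b) says that $s^2\ge r^2$ and $(1-s)^2\ge r^2$.

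On two generators, $\Phi=(s-s')^2-r^2-r'^2$. The intervals $J_g$ are disjoint from each other and from $\Gamma$, so $|s-s'|\ge r+r'$ unless both generators come from the same interval. This gives (c). For (d), use the generators with $s=0,1/2,1$.
\end{proof}

Fix $\kappa=1/128$. Let $F$ be a grounded function of the variables other than $x$, with $F(1,\ldots,1)=1$. Given a point $\bv$, let $a$ and $c$ be the values at $\bv$ of the margins of $F$ in $y_\nu$ and in $(y_\nu,z_\nu)$, respectively. The \emph{$\nu$-state} of $F$ at $\bv$ is
\[
X_\nu F(\bv)=(a,q),\qquad q=a-(c-a)/\kappa .
\]
We say that $F$ \emph{factorizes} if its margin in $(y_1,y_2)$ is the product of its margins in $y_1$ and in $y_2$.

Consider a slice in the direction $x$, with weights scaled to have sum $1$ and with operator $S$. Fix $\nu$, and group its cells into \emph{columns} $1,2,\ldots$ by their $y_\nu$-digit and into \emph{rows} by their $z_\nu$-digit. Let $s_i$ be the weight of the first $i$ columns, and $G(i,k)$ the weight in the first $i$ columns and the first $k$ rows. Put
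\[
\varepsilon_i=\max_{k\ge0}G(i,k)-s_i,\qquad Y_i=(s_i,\ s_i-\varepsilon_i/\kappa),
\]
so that $Y_0=(0,0)$. The next lemma controls all the states of $SF$ at once.

\begin{lemma}\label{step}
Suppose that the cells in each row have the same sign and that $F$ is normalized. Then every $\nu$-state of $SF$ equals, or lies vertically above, a point
\begin{equation}\label{point}
(1-a)Y_{i-1}+aY_i-\big(0,\tau(a-q)\big),
\end{equation}
where $i$ is a column, $(a,q)$ is a $\nu$-state of $F$, and $\tau$ is either $0$ or the weight that some positive row has in column $i$.
\end{lemma}

\begin{proof}
Given $y_\nu$, there are a column $i$ and a number $y'\in[0,1]$ such that the corresponding coordinate of $r_d$ is $1$, $y'$ or $0$ according as $d$ lies before, in or after that column. In the same way, $z_\nu$ determines a row $k$ and a number $z'$. Let $a,c$ be the margins of $F$ at $(y',z')$, and $\tilde a,\tilde c$ those of $SF$ at $(y_\nu,z_\nu)$. Then $\tilde a=(1-a)s_{i-1}+as_i$.

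The rows before $k$ contribute $(1-a)G(i-1,k-1)+aG(i,k-1)$ to $\tilde c$. If row $k$ is negative, it contributes at most $0$, and we take $\tau=0$. If it is positive, with weight $\tau'$ before column $i$ and $\tau$ in it, it contributes at most $\tau'+\tau a+\tau(c-a)$. In both cases
\[
\tilde c-\tilde a\le(1-a)\varepsilon_{i-1}+a\varepsilon_i+\tau(c-a).
\]
As $c-a=\kappa(a-q)$, this is the assertion.
\end{proof}

We call a point $Y$ \emph{slack} if $Y-(0,1/64)\in Z_*$. Lemma \ref{geom}(b) and convexity give the following rule.
\begin{itemize}
\item[(R)] If $Y_{i-1},Y_i\in Z_h$, one of them is slack, $\tau\le1/64$, and $(a,q)$ lies in some $Z_{h'}$, then the point \eqref{point} lies in $Z_h$.
\end{itemize}

\subsection{Three kinds of slices}

Fix an instance. We build slices in the direction $x$, each of total weight $1$. Only the relative order of the digits within a slice matters, and cells of weight zero are omitted.

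\medskip\noindent\emph{The pair slices and the stop slice.} These depend on numbers $\alpha_\nu\le\beta_\nu$ and $\eta_\nu\le\eta'_\nu$. For the $m$th pair slice, $1\le m\le N$, take
\[
[\alpha_\nu,\beta_\nu]=\psi_{g_{m,\nu}}([0,1])\subseteq[1/8,1/2],\qquad \eta_\nu=\alpha_\nu(1-\alpha_\nu),\qquad \eta'_\nu=\beta_\nu(1-\beta_\nu).
\]
For the stop slice, take $\alpha_\nu=\beta_\nu=3/4$ and $\eta_\nu=\eta'_\nu=1/4$. Put $\lambda_\nu=\beta_\nu-\alpha_\nu\le1/8$, and let $w_{\nu,1},\ldots,w_{\nu,5}$ be the successive differences of
\begin{equation}\label{nodes}
0,\quad 1/16,\quad \alpha_\nu,\quad \beta_\nu,\quad 7/8,\quad 1 .
\end{equation}
Writing $t[i,j]$ for a cell of weight $t$ with $(y_1,y_2)$-digits $(i,j)$, form this list:
\begin{itemize}
\item[(I)] $w_{1,i}w_{2,j}[i,j]$ for all $(i,j)\ne(4,4),(5,5)$, with the weights at $[3,4]$ and $[4,3]$ decreased by $\lambda_1^2$ and $\lambda_2^2$, respectively;
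\item[(II)] $\kappa\eta_1[2,4]$, \ $\kappa(\eta_1'-\eta_1)[3,4]$, \ $\kappa\eta_2[4,2]$, \ $\kappa(\eta_2'-\eta_2)[4,3]$;
\item[(III)] the two \emph{marked} cells $\lambda_1^2[3,4]$ and $\lambda_2^2[4,3]$;
\item[(IV)] copies of the cells in (II) with the opposite weights;
\item[(V)] $w_{1,4}w_{2,4}[4,4]$ and $w_{1,5}w_{2,5}[5,5]$.
\end{itemize}
Only (IV) has negative weights, since $w_{\nu,4}\ge3/8$ in a pair slice. Divide each cell of (I), (II) and (V) into equal parts of weight at most $1/64$ and, in a pair slice, at most $\min(\lambda_1^2,\lambda_2^2)$. Give the resulting cells $z_1$- and $z_2$-digits that increase strictly along the list, with one exception: for $n=4$, the two marked cells share their digit. Denote the operators by $S_m$ and $S_{\rm stop}$.

\begin{lemma}\label{pair}
The operators $S_m$ and $S_{\rm stop}$ preserve normalization and factorization. Moreover, for normalized $F$:
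\begin{itemize}
\item[(a)] If the $\nu$-states of $F$ lie in $Z_h$, then those of $S_mF$ lie in $Z_{g_{m,\nu}h}$, and those of $S_{\rm stop}F$ lie in $Z_\emptyset$.
\item[(b)] For every $\bv$ there is a point $\bu$ with $X_\nu S_mF(\bu)=\widehat\psi_{g_{m,\nu}}(X_\nu F(\bv))$ for both $\nu$. There is also a point at which both states of $S_{\rm stop}F$ equal $P_\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
The negative cells have total absolute weight at most $\kappa/2=1/256$. The parts of $[1,1]$ weigh $1/256$ and precede all of them in the order $\prec$, while the parts of $[5,5]$ weigh $1/64$ and follow all of them. So Lemma \ref{shield} applies. The total weight at $[i,j]$ is $w_{1,i}w_{2,j}$, so factorization is preserved.

(a) The numbers $s_i$ are those in \eqref{nodes}. Since the negative cells are consecutive, $\varepsilon_i$ is the positive part of minus the weight that (IV) and (V) together have in the first $i$ columns. As $[4,4]$ weighs at least $1/64$, we get
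\[
\varepsilon_1=\varepsilon_4=\varepsilon_5=0,\qquad \varepsilon_2=\kappa\eta_\nu,\qquad \varepsilon_3=\kappa\eta'_\nu .
\]
Thus $Y_0,Y_5\in Z_*$, and $Y_1,Y_4$ are slack by Lemma \ref{geom}(d). In Lemma \ref{step} we always have $\tau\le1/64$, because the marked cells lie in different columns.

For the stop slice, $Y_2=Y_3=P_\emptyset$. Rule (R) handles the columns $i\ne3$. Column $3$ is empty, so there \eqref{point} equals $P_\emptyset$.

For a pair slice, $Y_2=(\alpha_\nu,\alpha_\nu^2)$ and $Y_3=(\beta_\nu,\beta_\nu^2)$ lie in $Z_*$, and (R) gives points of $Z_*$ for $i\ne3$. For $i=3$ we have $\tau=\theta\lambda_\nu^2$ with $0\le\theta\le1$, and \eqref{point} equals
\begin{equation}\label{active}
\widehat\psi_{g_{m,\nu}}\big((1-\theta)(a,a)+\theta(a,q)\big).
\end{equation}
Since $(a,a)\in Z_*$, Lemma \ref{geom}(a) completes the proof of (a).

(b) Choose $y_\nu$ in column $3$ and $z_\nu$ in the row of the $\nu$th marked cell, so that their rescaled values are the coordinates of $\bv$. This is also possible for $n=4$, where the marked cells share a row. In the notation of the proof of Lemma \ref{step}, only the $\nu$th marked cell and the negative cells in columns $2$ and $3$ contribute differently to $\tilde c$ and $\tilde a$. Hence
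\[
\tilde c-\tilde a=\kappa\eta_\nu+\kappa(\eta'_\nu-\eta_\nu)a+\lambda_\nu^2(c-a),
\]
so the state is \eqref{active} with $\theta=1$. For the stop slice, put $y_\nu$ at the right end of column $2$ and $z_\nu$ at the lower end of the first row of (IV). Then $\tilde a=3/4$ and $\tilde c-\tilde a=\kappa/4$.
\end{proof}

\noindent\emph{The test slice.} For a set $A$ of variables, let $\bv^A$ be $\bv$ with the coordinates outside $A$ replaced by $1$. For $\delta>0$ and $F$ that factorizes, expansion gives
\begin{equation}\label{L}
\delta\,\Phi\big(\widehat\psi_{g_{0,1}}(X_1F(\bv)),\ \widehat\psi_{g_{0,2}}(X_2F(\bv))\big)=\sum_A\ell_AF(\bv^A)=:LF(\bv).
\end{equation}
Here $A$ ranges over $\emptyset$, $\{y_1\}$, $\{y_2\}$, $\{y_1,y_2\}$, $\{y_1,z_1\}$ and $\{y_2,z_2\}$. The coefficients do not depend on $F$ or $\bv$, and the last two are negative. Choose the rational number $\delta$ so that $\sum_A|\ell_A|=M:=\kappa/192$. We describe the cells by a \emph{label} in each variable other than $x$:
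\begin{itemize}
\item[(i)] a cell of weight $M$ with all labels $2$; a cell of weight $-M$ with all labels $4$; and, for each $A$, a cell of weight $\ell_A$ with label $5$ in the variables of $A$ and label $3$ in the others;
\item[(ii)] sixteen cells of weight $1/64$ for each of the $y$-labels $[1,1]$, $[1,6]$ and $[6,1]$, all with $z$-labels $6$;
\item[(iii)] for each cell of (i), a cell with the opposite weight, the same $y$-labels, and $z$-labels $7$;
\item[(iv)] sixteen cells of weight $1/64$ with $y$-labels $[6,6]$ and $z$-labels $8$.
\end{itemize}
The $y$-digits are the labels. The $z_\nu$-digits are chosen distinct and so that a smaller label gets a smaller digit, with one exception: for $n=4$, the two (negative) cells with $z$-label $5$ share their digit. Thus the label $5$ corresponds to a single digit in each variable. Denote the operator by $S_{\rm test}$.

\begin{lemma}\label{test}
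Let $F$ be normalized.
\begin{itemize}
\item[(a)] $S_{\rm test}F$ is normalized if, and only if, $LF\ge0$ everywhere.
\item[(b)] If $F$ factorizes, so does $S_{\rm test}F$. If the $\nu$-states of $F$ lie in some $Z_h$, those of $S_{\rm test}F$ lie in $Z_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The negative cells have total weight $-3M$, so Lemma \ref{shield}(b), applied with the cells (iv), gives $S_{\rm test}F\le1$. Given $\bu$, let $\bv=r_e(\bu)$, where $e$ consists of the digits with label $5$. If $\bu\in R_e$, then $S_{\rm test}F(\bu)=M-M+LF(\bv)$. Every $\bv$ arises in this way, which proves necessity.

Now assume $LF\ge0$, fix any $\bu$, and call a cell $d$ \emph{active} if $F(r_d(\bu))\ne0$. If a cell of (iii) is active, the cells at $[1,1]$ contribute their full weight, and $S_{\rm test}F(\bu)\ge1/4-3M>0$. Otherwise, $S_{\rm test}F(\bu)$ is at least the contribution $\Sigma$ of the cells (i), and there are three cases.
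\begin{itemize}
\item The cell with labels $4$ is active. Then each coordinate of $\bu$ lies beyond all the intervals with labels $2$ and $3$, so $\Sigma\ge M-M+LF(\bv)\ge0$.
\item That cell is not active, but one of the cells $\ell_A$ is. Then the cell with labels $2$ contributes $M$, so $\Sigma\ge M-\sum_A|\ell_A|=0$.
\item None of these cells is active. Then $\Sigma\ge0$ trivially.
\end{itemize}

(b) In the margin $(y_1,y_2)$, the cells (i) and (iii) cancel, and what remains is a product. We have $s_1=\cdots=s_5=1/2$ and $\varepsilon_i\le3M=\kappa/64$, so $Y_1,\ldots,Y_5$ are slack by Lemma \ref{geom}(d). The cells (iv) come last and outweigh the negative cells, so $\varepsilon_6=0$ and $Y_6=(1,1)$. Every positive row is a single cell of weight at most $1/64$. Lemma \ref{step} and rule (R) now apply to every column.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{reduction}]
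Give distinct $x$-digits to the $N$ pair slices, the stop slice and the test slice. Let them use the same $y$-digits $1,\ldots,6$ and disjoint blocks of $z$-digits. Call their cells and digits \emph{old}.

For each negative cell $d$ and each variable $j$ other than $x$, add two cells of weight $|t_d|$ with the same $j$th digit as $d$. In every other variable, each added cell receives a new digit that no other cell uses. For the first cell these new digits are placed below all the old ones, and for the second above all of them. Every slice now has positive sum. Dividing by the total weight and renumbering the digits, we obtain a rational matrix $T$, computable from the instance.

For $n=5$, the old cells have distinct $z_1$-digits and distinct $z_2$-digits. So a slice in either of these directions is a single cell, or a negative cell between its two added cells. Every positive cell is alone in at least one of the two directions. Thus $T$ is rigid.

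Every slice in a direction other than $x$ satisfies both hypotheses of Lemma \ref{shield}. So only the direction $x$ has to be examined in Lemma \ref{slices}. Its operators are the $S_m$, $S_{\rm stop}$, $S_{\rm test}$, and operators $F\mapsto F\circ r_d$ of single cells. The latter preserve normalization and factorization, and create no new states.

The function $\Pi$ is normalized and factorizes. Its states satisfy $q\ge a$, so they lie in $Z_*$. By \eqref{L} and Lemma \ref{geom}(a),(c), we have $L\Pi\ge0$. Hence each operator maps $\Pi$ to a normalized function, and $T$ is a quasi-transformation matrix.

\emph{Suppose that the instance has no solution.} Let $\mathcal F$ be the class of normalized functions that factorize and whose $\nu$-states lie in $Z_{h_\nu}$, where either $h_1=h_2=*$, or
\[
h_\nu=g_{i_1,\nu}\cdots g_{i_k,\nu}\qquad(\nu=1,2)
\]
for one and the same, possibly empty, sequence $i_1,\ldots,i_k$. This class contains $\Pi$. It is preserved by the operators of single cells and, by Lemma \ref{pair}, by $S_m$ and $S_{\rm stop}$.

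If $F\in\mathcal F$, the arguments of $\Phi$ in \eqref{L} lie in $Z_{g_{0,1}h_1}$ and $Z_{g_{0,2}h_2}$. These indices are not the same word, because there is no solution. So $LF\ge0$ by Lemma \ref{geom}(c), and $S_{\rm test}F\in\mathcal F$ by Lemma \ref{test}. By Lemmas \ref{slices} and \ref{adm}, $T$ is admissible.

\emph{Suppose that $i_1,\ldots,i_k$ is a solution,} and let $g$ be the common word. The function $F=S_{i_1}\cdots S_{i_k}S_{\rm stop}\Pi$ is normalized and factorizes. By Lemmas \ref{pair}(b) and \ref{geom}(a), there is a point $\bv$ at which both arguments of $\Phi$ in \eqref{L} equal $P_g$. Then $LF(\bv)<0$, so $S_{\rm test}F$ is not normalized. Hence $T^{k+2}(\Pi)$ is not a quasi-copula, and $T$ is not admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (b) for $n=4$ follows from Theorems \ref{post} and \ref{reduction}. For $n=5$, let $T$ be the rigid matrix of Theorem \ref{reduction}. If the instance has no solution, $K_T$ is the support of a proper quasi-copula by Lemma \ref{adm}. If it has a solution, $K_T$ carries no quasi-copula by Lemma \ref{rigid}. An algorithm for either problem in (a) would therefore contradict Theorem \ref{post}.

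To increase the dimension, replace $T$ by the matrix $T'$ with entries $t'_{(d,1)}=t'_{(d,2)}=t_d/2$. Then $(T')^k(\Pi)=T^k(\Pi)\,u_{n+1}$, which is a quasi-copula exactly when $T^k(\Pi)$ is. So $T'$ is a quasi-transformation matrix, and it is admissible exactly when $T$ is. Moreover $K_{T'}=K_T\times[0,1]$, and if this set carries a quasi-copula, then $K_T$ carries its margin. Both reductions thus pass from $n$ to $n+1$.
\end{proof}

\begin{remark}
By compactness, a sponge $K_D$ carries a quasi-copula if, and only if, for every $k$ some function on the vertices of level $k$ satisfies the axioms and gives volume zero to the boxes of level $k$ that are not $D$-boxes. Each $k$ gives a linear program. By Theorem \ref{finite}, the first program suffices for $n=2$. By Theorem \ref{main}, for $n\ge5$ the number of programs needed is not bounded by any computable function of the rational sponge.
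\end{remark}

\section{Conclusions}\label{conclus}

We have characterized the supports of bivariate quasi-copulas by counting runs along lines. We have also shown that, for $n\ge5$, no algorithm recognizes the supports of $n$-quasi-copulas among rational sponges, and that, for $n\ge4$, none recognizes the rational quasi-transformation matrices that have an invariant quasi-copula. The sponges in our reduction are self-affine, and we make no undecidability claim for self-similar sets. In dimension $3$, Example \ref{ex} shows only that the bivariate test fails. This leaves the following question.

\begin{problem}
For $n=3$ and $n=4$, is it decidable whether a rational sponge carries an $n$-quasi-copula? For $n=3$, is the admissibility of a rational matrix decidable?
\end{problem}

\end{document}
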